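\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\vep}{\varepsilon}

\numberwithin{equation}{section}

\begin{document}

\title[Hill estimator]{A short proof of asymptotic normality of the Hill estimator for truncated data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{C} proved that the Hill estimator of a truncated heavy-tailed sample is asymptotically normal when the number of order statistics is chosen from the data by the rule of \cite{CS}. We give an elementary proof. Two first moment bounds reduce the statistic to a random walk evaluated at a random time, so that neither conditioning nor empirical processes are needed. The argument also works under weaker hypotheses. In particular, under second order regular variation it removes a restriction that tied the tuning parameter to the unknown tail index.
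\end{abstract}

\keywords{heavy tails, truncation, Hill estimator, asymptotic normality, coupling, R\'enyi representation}
\maketitle

\section{Introduction}

A basic problem in the statistics of heavy tails is to estimate the index $-\alpha$ of a regularly varying tail. Given non-negative observations with order statistics $X_{(1)}\ge\ldots\ge X_{(n)}$, \cite{Hill} proposed estimating $1/\alpha$ by
\begin{equation}\label{hill}
h(k,n):=\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k)}}\,,\qquad 1\le k\le n\,.
\end{equation}
For i.i.d.\ data, this statistic is asymptotically normal when $k$ grows slowly enough relative to the rate at which the tail approaches a power. Accounts of the theory are given in Chapter 3 of \cite{dHF} and Chapter 9 of \cite{Resnick}.

Often the power law holds only below some large, unobserved level. \cite{CS} model this as follows. Let $H,H_1,H_2,\ldots$ and $L,L_1,L_2,\ldots$ be two independent i.i.d.\ sequences of non-negative random variables, where $\bar F(x):=P(H>x)$ varies regularly with index $-\alpha<0$. For positive levels $M_n\to\infty$, the sample of size $n$ is
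\begin{equation}\label{model}
X_j:=H_j\one(H_j\le M_n)+(M_n+L_j)\one(H_j>M_n)\,,\qquad 1\le j\le n\,.
\end{equation}
Since $M_n$ is unknown, they fix $\beta,\gamma\in(0,1)$ and take $k$ to be
\begin{equation}\label{khat}
\hat k_n:=\left[n^{1-\beta}V_n^\beta\right]\,,\qquad V_n:=\sum_{j=1}^n\one(X_j>\gamma X_{(1)})\,,
\end{equation}
where $[\cdot]$ is the integer part. They prove consistency of $h(\hat k_n,n)$. Its asymptotic normality when $n\bar F(M_n)\to\infty$ is the main result, Theorem 2.1, of \cite{C}. All our references to that paper are to its arXiv version.

The only earlier proof we know is the original one. It conditions on the number of observations above $\gamma M_n$, proves a functional limit theorem for the tail empirical process of the resulting triangular array, and passes to the Hill statistic through Vervaat's lemma and an integral functional. It then has to show that $\hat k_n$ lies within $o_p(\hat k_n^{1/2})$ of an auxiliary random index, and that exchanging the two indices is harmless.

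We avoid all of these steps. Undoing the truncation changes $kh(k,n)$ very little, and so does replacing the $H_j$'s by exactly Pareto variables. For a Pareto sample, $kh(k,n)$ is a random walk in $k$. It is therefore enough to know $\hat k_n$ up to a factor $1+o_p(1)$, however it depends on the data. Besides the ordinary central limit theorem and the inequalities of Markov, Chebyshev and Kolmogorov, we quote only R\'enyi's representation of exponential order statistics and Karamata's theorem. Both are stated where they are used.

The ingredients have clear precedents. Combining the quantile transform with the representation of \cite{Renyi53} is a classical way to study the Hill estimator; see \cite{BT}, for example. Closest to our Lemma \ref{l.couple} is the work of \cite{BDV}, who prove asymptotic normality for untruncated data and deterministic $k$ by coupling with a Pareto sample on the logarithmic scale. \cite{HW} showed, for a class of untruncated distributions, that a random $k$ asymptotic to a deterministic one gives the same limit law. We handle the random index by the argument of \cite{Renyi57} for the theorem of \cite{Anscombe}. Finally, Lemma \ref{l.index} and its proof come from \cite{CS}, who also compare with the untruncated sample in the case $n\bar F(M_n)\to0$, where the two samples coincide with high probability. Our contribution is to show that these comparisons are accurate enough to give the central limit theorem when $n\bar F(M_n)\to\infty$.

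Section \ref{sec:result} contains the theorem and its complete proof. Section \ref{sec:second} verifies its hypotheses under second order regular variation, and Section \ref{sec:practice} records what the weaker hypotheses mean for applications.

\section{Asymptotic normality of the Hill estimator}\label{sec:result}

For $y>1$ let $b(y):=\inf\{x:1/\bar F(x)\ge y\}$, and put
$$
p_n:=\bar F(M_n)\,,\qquad v_n:=\left[n\bar F(\gamma M_n)^\beta\right]\,,\qquad b_n:=b(n/v_n)\,.
$$
The standing hypotheses of this section are these.

\smallskip
{\bf Assumption A$'$:} $np_nP(L>\vep M_n)\to0$ for every $\vep>0$.

{\bf Assumption B:} $np_n\to\infty$.

{\bf Assumption C$'$:} $np_n^{2-\beta}\to0$.

{\bf Assumption D:} For every $0<T<\infty$,
$$
\lim_{n\to\infty}\sqrt{v_n}\sup_{0<y\le T}\left|\frac n{v_n}\bar F(b_ny^{-1/\alpha})-y\right|=0\,.
$$

{\bf Assumption E:}
$$
\lim_{T\to\infty}\limsup_{n\to\infty}\sqrt{v_n}\int_T^\infty\left|\frac n{v_n}\bar F(b_ns)-s^{-\alpha}\right|\frac{ds}s=0\,.
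$$

\begin{theorem}\label{t1}
If A$'$, B, C$'$, D and E hold, then
\begin{equation}\label{claim}
\sqrt{\hat k_n}\left\{h(\hat k_n,n)-\frac1\alpha\right\}\Longrightarrow N\left(0,\frac1{\alpha^2}\right)\,.
\end{equation}
\end{theorem}

This contains Theorem 2.1 of \cite{C}. Assumption A of that paper asks, among other things, for a sequence $\vep_n=o(p_n^{1-\beta})$ with $np_nP(L>\vep_nM_n)\to0$. Since $\vep_n\to0$, it implies A$'$, which is just the condition used for consistency in \cite{CS}. Assumption C there is $np_n^{2-\beta}(\log M_n)^2\to0$, which implies C$'$. Assumption B is unchanged, and D and E are imposed there for every sequence asymptotic to $v_n$.

The plan is as follows. Lemma \ref{l.index} shows that $\hat k_n/v_n\prob1$, which is all we need to know about $\hat k_n$. Lemma \ref{l.walk} proves the central limit theorem for a Pareto sample, and Lemma \ref{l.couple} transfers it to $H_1,\ldots,H_n$. It then remains to bound the effect of truncation.

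We begin with three observations. First, $v_n\sim\gamma^{-\alpha\beta}np_n^\beta$ by regular variation and B, so that B, C$'$ and $p_n\to0$ give
\begin{equation}\label{rates}
v_n\to\infty\,,\qquad v_n=o(n)\,,\qquad np_n=o(\sqrt{v_n})\,.
\end{equation}
In particular $b_n\to\infty$. Second, by Chebyshev's inequality,
\begin{equation}\label{binomial}
B_n/EB_n\prob1\quad\mbox{if $B_n$ is binomial and }EB_n\to\infty\,.
\end{equation}
Third, since $\bar F$ is non-increasing and right continuous,
\begin{equation}\label{inverse}
b(y)>x\iff y>1/\bar F(x)\,.
\end{equation}
Thus $b(e^Y)$ has the law of $H$ when $Y$ is standard exponential. We may and do assume that
$$
H_j=b(e^{Y_j})\,,
$$
where $Y_1,Y_2,\ldots$ are i.i.d.\ standard exponentials, independent of $(L_j)$.

From now on $n$ is large and $K$ stands for $\hat k_n$; note that $1\le K\le n$. A subscript $(i)$ always denotes the $i$-th largest of the first $n$ terms, and $N_n(x):=\sum_{j=1}^n\one(H_j>x)$.

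\begin{lemma}\label{l.index}
We have $X_{(1)}/M_n\prob1$ and $K/v_n\prob1$.
\end{lemma}

\begin{proof}
Take $\vep>0$ with $\gamma(1+\vep)<1$. The event $\{M_n\le X_{(1)}\le(1+\vep)M_n\}$ fails with probability at most
$$
(1-p_n)^n+np_nP(L>\vep M_n)\,,
$$
which tends to zero by B and A$'$. This is the first claim. For $x<M_n$ we have $X_j>x$ if and only if $H_j>x$, so on that event
$$
N_n(\gamma(1+\vep)M_n)\le V_n\le N_n(\gamma M_n)\,.
$$
After division by $n\bar F(\gamma M_n)$, the two bounds converge in probability to $(1+\vep)^{-\alpha}$ and $1$, by \eqref{binomial} and regular variation. As $\vep$ can be arbitrarily small, $V_n/(n\bar F(\gamma M_n))\prob1$. The second claim now follows from \eqref{khat}.
\end{proof}

\begin{lemma}\label{l.walk}
Let $T_k:=\sum_{i=1}^k(Y_{(i)}-Y_{(k)})$ for $1\le k\le n$. Then
$$
\frac{T_K-K}{\sqrt{v_n}}\Longrightarrow N(0,1)\,.
$$
\end{lemma}

\begin{proof}
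The representation of \cite{Renyi53} states that, for each $n$, the variables $Z_i:=i(Y_{(i)}-Y_{(i+1)})$, $1\le i<n$, are i.i.d.\ standard exponential. Summation by parts gives
$$
S_k:=T_k-(k-1)=\sum_{i=1}^{k-1}(Z_i-1)\,.
$$
Hence $S_{v_n}/\sqrt{v_n}\Longrightarrow N(0,1)$ by the central limit theorem. For $\vep,\theta\in(0,1)$, Kolmogorov's maximal inequality, applied to the $[\theta v_n]$ steps on either side of $v_n$, gives
$$
P\left(|S_K-S_{v_n}|>\vep\sqrt{v_n}\right)\le P(|K-v_n|>\theta v_n)+\frac{2\theta}{\vep^2}\,.
$$
Let $n\to\infty$, using Lemma \ref{l.index}, and then let $\theta\to0$. This shows that $S_K-S_{v_n}=o_p(\sqrt{v_n})$, and the lemma follows.
\end{proof}

\begin{lemma}\label{l.couple}
Let $\tilde h(k,n)$ be the statistic \eqref{hill} computed from $H_1,\ldots,H_n$. Then $P(H_{(K)}>0)\to1$, and
$$
\alpha K\tilde h(K,n)-T_K=o_p(\sqrt{v_n})\,.
$$
\end{lemma}

\begin{proof}
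With the convention $\log0=-\infty$, put
$$
\xi_j:=\alpha\log\frac{H_j}{b_n}\,,\qquad\eta_j:=Y_j-\log\frac n{v_n}\,,\qquad G_n(t):=\frac n{v_n}\bar F(b_ne^{t/\alpha})\,.
$$
When $H_{(K)}>0$, the quantity to be estimated is
\begin{equation}\label{diff}
\alpha K\tilde h(K,n)-T_K=\sum_{i=1}^K(\xi_{(i)}-\eta_{(i)})-K(\xi_{(K)}-\eta_{(K)})\,.
\end{equation}
Since $b$ is non-decreasing, a single permutation sorts both $(\xi_j)$ and $(\eta_j)$. By \eqref{inverse},
\begin{equation}\label{events}
\xi_j>t\iff\eta_j>-\log G_n(t)\,.
\end{equation}
Assumption D, with $y=e^{-t}$, shows that $G_n(t)-e^{-t}=o(v_n^{-1/2})$ uniformly in $t\ge-2$. Consequently
\begin{align}
\delta_n&:=\sup_{|t|\le2}|t+\log G_n(t)|=o(v_n^{-1/2})\,,\label{sup}\\
\Delta_n&:=\int_{-2}^\infty|G_n(t)-e^{-t}|\,dt=o(v_n^{-1/2})\,,\label{int}
\end{align}
where the tail of the integral is controlled by E, with $s=e^{t/\alpha}$.

Consider first the last term of \eqref{diff}. By \eqref{binomial}, the numbers of $\eta_j$'s exceeding $1$ and $-1$ are $(e^{-1}+o_p(1))v_n$ and $(e+o_p(1))v_n$ respectively. Since $K/v_n\prob1$, the event $\Omega_n:=\{|\eta_{(K)}|\le1\}$ has probability tending to one. If $|\eta_j|\le1$ and $\delta_n<\delta\le1$, then \eqref{events} at $t=\eta_j-\delta$ and at $t=\eta_j+\delta$ yields $\eta_j-\delta<\xi_j\le\eta_j+\delta$. So on $\Omega_n$,
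$$
|\xi_{(K)}-\eta_{(K)}|\le\delta_n<1\,.
$$
In particular, on $\Omega_n$ we have $\xi_{(i)},\eta_{(i)}>-2$ for all $i\le K$. Hence $H_{(K)}>0$ there, and \eqref{diff} is at most $R_n+K\delta_n$ in absolute value, where
$$
R_n:=\sum_{j=1}^n\int_{-2}^\infty|\one(\xi_j>t)-\one(\eta_j>t)|\,dt\,.
$$

By \eqref{events}, one of the events $\{\xi_j>t\}$ and $\{\eta_j>t\}$ contains the other. For $t\ge-2$ their probabilities are $(v_n/n)G_n(t)$ and $(v_n/n)e^{-t}$. Therefore $ER_n=v_n\Delta_n$. Now \eqref{sup}, \eqref{int} and Markov's inequality give $R_n+K\delta_n=o_p(\sqrt{v_n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We have $EN_n(M_n)=np_n=o(v_n)$. Together with Lemmas \ref{l.index} and \ref{l.couple}, this shows that with probability tending to one,
$$
N_n(M_n)<K\,,\qquad X_{(1)}\le2M_n\qquad\mbox{and}\qquad H_{(K)}>0\,.
$$
On this event, truncation moves the $N_n(M_n)$ largest $H_j$'s into $[M_n,2M_n]$ and leaves the others, which are at most $M_n$, unchanged. Thus $X_{(K)}=H_{(K)}$ and
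$$
K\left|h(K,n)-\tilde h(K,n)\right|=\Biggl|\sum_{j\le n:\,H_j>M_n}\log\frac{X_j}{H_j}\Biggr|\le\sum_{j\le n:\,H_j>M_n}\left(\log2+\log\frac{H_j}{M_n}\right).
$$
The last sum has expectation
$$
np_n\log2+n\int_{M_n}^\infty\bar F(x)\frac{dx}x\,.
$$
Karamata's theorem \citep[Section VIII.9]{Feller} states that $\int_t^\infty\bar F(x)x^{-1}dx\sim\bar F(t)/\alpha$ as $t\to\infty$. So the expectation is $O(np_n)$, which is $o(\sqrt{v_n})$ by \eqref{rates}. By Markov's inequality and Lemmas \ref{l.couple} and \ref{l.walk},
$$
\frac{\alpha K}{\sqrt{v_n}}\left\{h(K,n)-\frac1\alpha\right\}=\frac{T_K-K}{\sqrt{v_n}}+o_p(1)\Longrightarrow N(0,1)\,.
$$
Since $K/v_n\prob1$, this proves \eqref{claim}.
\end{proof}

\section{Second order regular variation}\label{sec:second}

As in \cite{C}, call $\bar F$ second order regularly varying with parameter $\rho<0$ if
\begin{equation}\label{second}
\lim_{t\to\infty}\frac{\bar F(tx)/\bar F(t)-x^{-\alpha}}{A(t)}=x^{-\alpha}\frac{x^{\rho\alpha}-1}{\rho/\alpha}\,,\qquad x>0\,,
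\end{equation}
for some positive function $A$ that varies regularly with index $\rho\alpha$. Theorem 3.1 of that paper obtains \eqref{claim} from its assumptions B and C when $\rho<-(1-\beta)/\beta$, provided that $L$ has moments of all orders and $\beta>1-1/\alpha$. The next result contains that theorem. It needs only one moment of $L$, and it drops the condition $\beta>1-1/\alpha$.

\begin{theorem}\label{t2}
Let $\kappa:=\alpha(1-\beta)/\beta$. Assume B, C$'$, $EL^{\alpha(1-\beta)}<\infty$, and that for some $c>0$,
\begin{equation}\label{hall}
\bar F(x)=cx^{-\alpha}\{1+O(x^{-\kappa})\}\quad\mbox{as }x\to\infty\,.
\end{equation}
Then the convergence \eqref{claim} holds. Condition \eqref{hall} is satisfied whenever \eqref{second} holds with $\rho<-(1-\beta)/\beta$.
\end{theorem}

\begin{proof}
By C$'$ and \eqref{hall}, $np_n=o(p_n^{-(1-\beta)})=o(M_n^{\alpha(1-\beta)})$. Markov's inequality gives $P(L>\vep M_n)=O(M_n^{-\alpha(1-\beta)})$, so A$'$ holds.

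Next, $\bar F(b_n)\le v_n/n\le\bar F(b_n-)$ by \eqref{inverse}, and \eqref{hall} also holds for left limits. Hence $v_n/n=cb_n^{-\alpha}\{1+O(b_n^{-\kappa})\}$. It follows that for every $s_0>0$, uniformly in $s\ge s_0$,
$$
\frac n{v_n}\bar F(b_ns)-s^{-\alpha}=O(b_n^{-\kappa}s^{-\alpha})\,.
$$
Moreover $b_n^{-\alpha}=O(p_n^\beta)$, so $v_nb_n^{-2\kappa}=O(np_n^{2-\beta})\to0$. This gives D and E, and Theorem \ref{t1} applies.

For the last assertion, put $f(t):=\log(t^\alpha\bar F(t))$. Since $\rho\alpha<-\kappa$, taking $x=2$ in \eqref{second} gives
$$
f(2t)-f(t)=O(A(t))=O(t^{-\kappa})\,.
$$
Summing over $t,2t,4t,\ldots$, we see that $\lim_{m\to\infty}f(2^mt)$ exists and equals $f(t)+O(t^{-\kappa})$. This limit does not depend on $t$, because $f(2^mt)-f(2^m)\to0$ by regular variation. Calling it $\log c$, we obtain \eqref{hall}.
\end{proof}

\section{Using the result in practice}\label{sec:practice}

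Section 4 of \cite{C} leaves open how to ensure that $\beta>1-1/\alpha$ when $\alpha$ is the quantity being estimated. By Theorem \ref{t2}, there is no need to ensure it.

Assumption C$'$ also has a simple reading in terms of the data. Lemma \ref{l.index} uses only A$'$ and B, and its proof shows that under those two assumptions
$$
\frac{V_n^2}{\hat k_n}=(1+o_p(1))\,\gamma^{-\alpha(2-\beta)}\,np_n^{2-\beta}\,.
$$
So C$'$ holds exactly when the observable ratio $V_n/\hat k_n^{1/2}$ tends to zero in probability. The conditions on how quickly the tail approaches a power, namely D and E or \eqref{hall}, still have to be assumed, as they do for untruncated data.

\begin{thebibliography}{99}

\bibitem[Anscombe(1952)]{Anscombe}
Anscombe, F.~J. (1952). Large-sample theory of sequential estimation. {\em Proc. Cambridge Philos. Soc.}, 48:600--607.

\bibitem[Bobbia et~al.(2021)]{BDV}
Bobbia, B., Dombry, C., and Varron, D. (2021). The coupling method in extreme value theory. {\em Bernoulli}, 27:1824--1850. arXiv:1912.03155.

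\bibitem[Boucheron and Thomas(2015)]{BT}
Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. {\em Electron. J. Stat.}, 9:2751--2792. arXiv:1503.05077.

\bibitem[Chakrabarty(2010)]{C}
Chakrabarty, A. (2010). Asymptotic normality of Hill estimator for truncated data. arXiv:1009.4286. Revised version in {\em Electron. J. Probab.}, 16:2039--2058, 2011.

\bibitem[Chakrabarty and Samorodnitsky(2012)]{CS}
Chakrabarty, A. and Samorodnitsky, G. (2012). Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? {\em Stoch. Models}, 28:109--143. arXiv:1001.3218.

\bibitem[de~Haan and Ferreira(2006)]{dHF}
de~Haan, L. and Ferreira, A. (2006). {\em Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem[Feller(1971)]{Feller}
Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, volume II, second edition. Wiley, New York.

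\bibitem[Hall and Welsh(1985)]{HW}
Hall, P. and Welsh, A.~H. (1985). Adaptive estimates of parameters of regular variation. {\em Ann. Statist.}, 13:331--341.

\bibitem[Hill(1975)]{Hill}
Hill, B.~M. (1975). A simple general approach to inference about the tail of a distribution. {\em Ann. Statist.}, 3:1163--1174.

\bibitem[R\'enyi(1953)]{Renyi53}
R\'enyi, A. (1953). On the theory of order statistics. {\em Acta Math. Acad. Sci. Hungar.}, 4:191--231.

\bibitem[R\'enyi(1957)]{Renyi57}
R\'enyi, A. (1957). On the asymptotic distribution of the sum of a random number of independent random variables. {\em Acta Math. Acad. Sci. Hungar.}, 8:193--199.

\bibitem[Resnick(2007)]{Resnick}
Resnick, S.~I. (2007). {\em Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}. Springer, New York.

\end{thebibliography}

\end{document}
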